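# Finite Universal Solutions for Navigational Queries of Bounded Size in Relational to RDF Data Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** In relational to RDF data exchange with a recursive shape schema, the chase may be infinite although every solution is a finite graph. Boneva, Staworko, and Lozano showed that one finite solution still returns exactly the certain answers to all forward nested regular expressions. We study what can be materialized when queries also use joins and inverse edges. For every deterministic shape schema, every source instance that has a solution, and every $k$, we construct a finite solution that returns exactly the certain answers to all *regular queries* written as expressions of size at most $k$. For a fixed schema, its size is linear in the size of the core pre-solution and triply exponential in $k$. The dependence on $k$ is doubly exponential for nested regular expressions with inverse, and singly exponential for conjunctive queries. All three bounds are optimal, up to the constant in the top exponent, whenever the chase reaches a branching recursion of the schema. The bound on query size cannot be dropped when the chase is infinite.

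## 1 Introduction

A relational database is usually exported to RDF so that other parties can query the result without access to the source. If the target must satisfy a shape schema, the export may have to invent data. For instance, the ShEx definition

```
:TBug { :rep @:TUser; :assignee @:TUser }
```

requires a reporter and an assignee for every bug, whether or not the source knows them. The invented nodes should not produce query answers of their own. Ideally, the exported graph returns only the *certain answers*, those present in every solution.

A terminating chase gives such a graph [11], but recursive shapes can make the chase infinite. Boneva, Staworko, and Lozano [7] fold the chase into a finite *universal simulation solution*. It is correct for nested regular expressions (NREs) that follow edges forward only. They leave NREs with inverse open, and they treat conjunctive queries (CQs) without materializing a solution.

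Once joins and Kleene star are combined, the chase itself gives wrong answers, because a query can detect cycles that no finite solution avoids. We treat the closure of CQs and NREs under each other's operations, known as *regular queries* [21]. It contains conjunctive two-way regular path queries (C2RPQs). Our contributions concern deterministic shape schemas and are as follows.

- For every $k$ we compute finite graphs that depend on the schema and on $k$ only. Attaching copies of them where edges are missing gives a solution that is correct for all regular queries of size at most $k$, and for forward NREs of any size. Queries run on it unmodified.
- We determine the number of nodes needed per missing edge:

  | Queries of size at most $k$ | Nodes per missing edge |
  |---|---|
  | CQs | $2^{\Theta(k)}$ |
  | NREs with inverse | $2^{2^{\Theta(k)}}$ |
  | regular queries | $2^{2^{2^{\Theta(k)}}}$ |

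  The constants depend on the schema. The lower bounds apply to every missing edge that leads to a branching recursion, and they hold for arbitrary solutions.
- We show that if the chase is infinite, no solution is correct for all CQs, and none is correct for all NREs.

The main result is the last row of the table. The upper bounds in the first two rows use known methods.

**Organization.** Section 2 gives an example and Section 3 fixes notation. Section 4 states the main theorem. Sections 5 and 6 present the upper and lower bounds. Section 7 discusses related work and Section 8 concludes. Proofs omitted from these sections are in the appendix.

## 2 Introductory Example

Take the following part of the bug-tracking schema of [7], and a source that exports a single user $\mathsf{edith}$.

```
:TUser { :tracks @:TBug + }
:TBug  { :rep @:TUser }
```

The chase builds an infinite path $\mathsf{edith},b_1,u_1,b_2,u_2,\dots$ of bugs and users. The universal simulation solution stops at $u_1$ and lets $u_1$ track $b_1$. It therefore satisfies
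$$\langle\mathsf{edith}\rangle\cdot\mathsf{tracks}\cdot\mathsf{rep}\cdot\mathsf{tracks}\cdot\mathsf{tracks}^-\cdot\langle\mathsf{edith}\rangle .$$
This query is not certain: it is false if we stop at $u_2$ and let $u_2$ track $b_2$.

Now ask whether some node lies on a cycle labeled by a word of $(\mathsf{tracks}\cdot\mathsf{rep})^+$. This query is false in the chase, yet it is certain, because solutions are finite. Our task is to close cycles so that a query of bounded size observes only what is unavoidable.

Here every invented node needs one outgoing edge. Requiring also an assignee makes the recursion branch, and then all our lower bounds apply.

## 3 Preliminaries

**Graphs.** A graph has nodes, which are constants or nulls, and edges labeled by predicates. Each node is literal or non-literal, and literal nodes have no outgoing edges. A *homomorphism* preserves labeled edges and fixes constants.

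**Shape schemas.** A *deterministic shape schema* $\mathbf S=(\mathcal T,\delta)$ consists of a finite set of types and finitely many constraints $\delta(T,p)=S^\mu$, at most one for each type $T$ and predicate $p$. Here $S\in\mathcal T\cup\{\mathit{Literal}\}$ and $\mu\in\{1,?,*,+\}$. In a typed graph, literal nodes have the type $\mathit{Literal}$ and the other nodes have sets of types from $\mathcal T$. The constraint says that all $p$-successors of a node of type $T$ have type $S$. There must be at least one if $\mu\in\{1,+\}$, and at most one if $\mu\in\{1,?\}$. We fix $\mathbf S$, and constants hidden in $O$ and $\Omega$ may depend on it.

**Data exchange.** A *constructive setting* [7] maps a relational source to $\mathbf S$ by full source-to-target dependencies with IRI constructors. A *solution* for a source instance $I$ is a **finite** typed graph that satisfies $\mathbf S$ and the dependencies. The *core pre-solution* $J_0$ is obtained by firing the dependencies and propagating types along edges. It is finite and has no nulls. The solutions are exactly the finite typed graphs that contain $J_0$ and satisfy $\mathbf S$. We assume throughout that $I$ has a solution.

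**Queries.** *Regular queries* are given by the grammar
$$e::=\epsilon\mid p\mid\Box\mid\langle\ell\rangle\mid e+e\mid e^*\mid (x,y).\textstyle\bigwedge_i e_i(u_i,v_i).$$
Each defines a binary relation $[\![e]\!]_G$ on the nodes of a graph $G$. The four *atomic* expressions denote the identity, the $p$-edges, all edges, and the identity on the constant $\ell$. Union and star are as usual.

The last construct is a *pattern*. It selects the pairs $(h(x),h(y))$, where $h$ maps its variables to nodes and $(h(u_i),h(v_i))\in[\![e_i]\!]_G$ for all $i$. Variables are local to the pattern. We assume $x\ne y$ and $u_i\ne v_i$, since $\epsilon$ expresses equality.

Concatenation $e\cdot f$, inverse $e^-$, intersection $e\cap f$, and the test $[e]=(x,y).\,\epsilon(x,y)\wedge e(x,z)$ are patterns. *NREs* [19] use only concatenation, inverse and tests in place of patterns, and *forward* NREs omit inverse. CQs may contain constants. The *size* of a query is its number of symbols, with no sharing of subexpressions.

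A query is *true* in $G$ if its relation is nonempty, and it is *certain* if it is true in every solution. Homomorphisms preserve all these queries. We consider only truth, because whether a tuple of constants is an answer can be asked with tests $\langle\ell\rangle$, at a linear cost in size.

## 4 Finite Universal Solutions

**Definition 1.** A solution is *universal for* a class of queries if every query of the class that is true in it is certain.

We recall some notation from [7]. For a set $X$ of types, $\mathit{Req}(X)$ is the set of predicates with multiplicity $1$ or $+$ in some type of $X$, and
$$\Delta(X,p)=\{S\mid \delta(T,p)=S^\mu\text{ for some }T\in X\text{ and some }\mu\}.$$
The *frontier* $\mathbb F$ consists of the pairs $(n,p)$ such that $n$ is a node of $J_0$, $p\in\mathit{Req}(\mathit{types}(n))$, and $n$ has no outgoing $p$-edge in $J_0$.

Let $\Gamma$ be the graph on type sets that has a $p$-edge from $X$ to $\Delta(X,p)$ for each $p\in\mathit{Req}(X)$. Let $T_X$ be its unraveling from $X$, a tree whose nodes carry type sets. We write $t\alpha$ for the descendant of $t$ reached by the word $\alpha$. The *chase* $J_\infty$ extends $J_0$ as follows: for each $(n,p)\in\mathbb F$, add a $p$-edge from $n$ to the root of a fresh copy of $T_X$, where $X=\Delta(\mathit{types}(n),p)$.

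A *cover* for $X$ is a finite quotient of $T_X$ by an equivalence that respects type sets and such that $t\sim t'$ implies $tp\sim t'p$. The *product* of finitely many covers is given by the intersection of their equivalences, and it maps homomorphically onto each of them. A *completion* of $J_0$ is defined like $J_\infty$, with covers in place of the trees.

**Lemma 2.** Every solution receives a homomorphism from $J_\infty$. Every completion is a solution and is universal for forward NREs.

A frontier pair is *branching* if some type set occurring in its tree has two distinct closed walks of equal length in $\Gamma$. Let $\mathbb F_{\mathrm{br}}$ be the set of branching pairs. Let $\mathcal Q_1(k)$, $\mathcal Q_2(k)$ and $\mathcal Q_3(k)$ be the CQs, the NREs and the regular queries of size at most $k$. Put $\exp_1(x)=2^x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$.

**Theorem 3.** Let $\mathbf S$ be a deterministic shape schema and let $i\in\{1,2,3\}$.

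1. From $\mathbf S$ and $k$ one can compute covers $H_X$, each with at most $\exp_i(O(k))$ nodes, with the following property. For every constructive setting with target schema $\mathbf S$ and every source instance that has a solution, the completion of $J_0$ by these covers is universal for $\mathcal Q_i(k)$.
2. For every such setting and instance, and every $k$ above a constant depending on $\mathbf S$, each solution that is universal for $\mathcal Q_i(k)$ has at least $|\mathbb F_{\mathrm{br}}|\cdot\exp_i(\Omega(k))$ nodes.

The solution in part 1 adds at most $|\mathbb F|\cdot\exp_i(O(k))$ nodes to $J_0$. For a fixed schema and a fixed regular query, evaluating the query on it thus gives the certain answers in time polynomial in $|J_0|$.

## 5 Upper Bounds

We group the nodes of $J_\infty$ into *bags*. The root bag $\rho$ contains all nodes of $J_0$, and every other node is a bag by itself. The bags form a tree $\mathbb T$.

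### 5.1 Pointer Systems

Our covers identify nodes that look alike when one follows a few selected ancestors.

A *pointer system* on $T_X$ gives each node $t$ a set $P(t)$ of proper ancestors and a *view* from a finite set. We list $P(t)$ as $\pi_1(t),\pi_2(t),\dots$ from the deepest upward, and we put $\pi_0(t)=t$. We require the following.

- The view of $t$ determines its type set and $|P(t)|$.
- $P(tp)\subseteq P(t)\cup\{t\}$.
- The view of $t$ and the predicate $p$ determine the view of $tp$, and also the indices $j$ with $\pi_j(t)\in P(tp)$.

The *width* $W$ is the maximum of $|P(t)|$.

Fix $s\ge1$. Going down the tree, *color* each node with the least natural number not used on the nodes reachable from it in $1,\dots,s$ steps along $P$. Write $t\sim_0t'$ if $t$ and $t'$ have the same view and color. Write $t\sim_{r+1}t'$ if $t\sim_0t'$ and $\pi_i(t)\sim_r\pi_i(t')$ for all $i\ge1$. Each of these equivalences refines the previous one. We call $r$ the *precision*.

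**Lemma 4.** Let $r\ge s$ and $t\sim_rt'$. Then $t\alpha\sim_rt'\alpha$ for every descendant $t\alpha$, and $\pi_i(t\alpha)=\pi_j(t)$ implies $\pi_i(t'\alpha)=\pi_j(t')$. If there are $\nu$ views, then $\sim_r$ has at most $(\nu(W+1)^s)^{(W+1)^r}$ classes.

Suppose that every tree of $J_\infty$ has a pointer system. Append $\rho$ to the list of pointers of every tree node. Two bags are $\sim_r$-equivalent if both are $\rho$, or if they lie in the same tree and are equivalent there. The first assertion of Lemma 4 remains true in $\mathbb T$. On nodes of $J_\infty$ we use the same equivalence, except that a node of $J_0$ is equivalent only to itself. For $r\ge s$, the quotient $J_\infty/{\sim_r}$ is a completion.

The next lemma turns approximate solutions of pointer equations into exact ones.

**Lemma 5 (Lifting).** Consider equations $v=\pi_i(u)$ over a set $V$ of at most $s$ variables, and let $r\ge s+|V|$. Suppose that $h:V\to\mathbb T$ satisfies $h(v)\sim_r\pi_i(h(u))$ for each equation. Then some $h':V\to\mathbb T$ satisfies all the equations exactly and has $h'(v)\sim_{r-|V|}h(v)$ for all $v$.

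Parent pointers suffice for CQs, and NREs can be handled by filtration.

**Proposition 6.** Theorem 3(1) holds for $i=1$ and $i=2$.

### 5.2 Labelings

We now fix a regular query and describe its evaluation by local rules. Different occurrences of a subexpression are treated as distinct. For a subexpression $e$ and a set $A$ of nodes, the *$e$-states over $A$* are:

- $\mathrm{in}_e(n)$ and $\mathrm{out}_e(n)$ for $n\in A$;
- if $e$ is a union or a star, the states over $A$ of its immediate subexpressions;
- if $e$ is a pattern, the *fragments* $(U,\sigma)$. Here $U$ is a nonempty set of variables of $e$, and $\sigma(i)$ is an $e_i$-state over $A$ for each atom $i$ with exactly one end in $U$.

A fragment describes a partial match. The variables of $U$ have been placed, and $\sigma$ records the progress of the unfinished atoms. Given preorders $\preceq_{e_i}$ on the $e_i$-states, we define three operations.

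- The *unit* $\lfloor u,n\rfloor$ is $(\{u\},\sigma)$, where $\sigma(i)=\mathrm{in}_{e_i}(n)$ if $u=u_i$, and $\sigma(i)=\mathrm{out}_{e_i}(n)$ if $u=v_i$.
- $(U,\sigma)$ *moves to* $(U,\sigma')$ if $\sigma(i)\preceq_{e_i}\sigma'(i)$ for the atoms leaving $U$, and $\sigma'(i)\preceq_{e_i}\sigma(i)$ for the atoms entering $U$.
- The *join* $(U,\sigma)\oplus(U',\sigma')$ is defined if $U\cap U'=\emptyset$, $\sigma(i)\preceq_{e_i}\sigma'(i)$ for the atoms from $U$ to $U'$, and $\sigma'(i)\preceq_{e_i}\sigma(i)$ for the atoms from $U'$ to $U$. It has the variables $U\cup U'$ and keeps the states of the other atoms.

The following rules constrain preorders $\preceq_e$ and a set of *marked* fragments.

**(R1)** If $e$ is atomic and $(n,m)\in[\![e]\!]$, then $\mathrm{in}_e(n)\preceq_e\mathrm{out}_e(m)$.

**(R2)** If $f$ is an immediate subexpression of a union or star $e$, then ${\preceq_f}\subseteq{\preceq_e}$, $\mathrm{in}_e(n)\preceq_e\mathrm{in}_f(n)$ and $\mathrm{out}_f(n)\preceq_e\mathrm{out}_e(n)$. For a star, also $\mathrm{in}_e(n)\preceq_e\mathrm{out}_e(n)\preceq_e\mathrm{in}_e(n)$.

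**(R3)** Let $e$ be a pattern with outputs $(x,y)$. Units are marked, and marked fragments are closed under moves and joins. Moreover:

- $\mathrm{in}_e(n)\preceq_e\lfloor x,n\rfloor$;
- $\varphi\preceq_e\varphi'$ if $\varphi$ moves to $\varphi'$, or if $\varphi'=\varphi\oplus\psi$ with $\psi$ marked;
- $\varphi\preceq_e\mathrm{out}_e(n)$ if $\varphi\oplus\lfloor y,n\rfloor$ is defined and contains all variables.

**Lemma 7.** On the states over all nodes of a graph $J$, take the least preorders and marks satisfying the rules. Then $\mathrm{in}_e(n)\preceq_e\mathrm{out}_e(m)$ implies $(n,m)\in[\![e]\!]_J$.

On $J_\infty$ we impose the rules only locally. An *$e$-configuration* is a bag together with an $e$-state over that bag. A *patch* is one bag or two adjacent bags. A *labeling* specifies the marked fragments in each bag, and the relations $\preceq_e$ between $e$-configurations lying in a common patch. On every patch these relations must be preorders and satisfy the rules. The states inside a fragment belong to the bag of the fragment, and joins are formed within a bag.

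We keep configurations of different subexpressions distinct and drop the index of $\preceq$. We write $\to$ for its transitive closure over $\mathbb T$.

**Lemma 8.** Every labeling has the following properties.

1. Let $c\to c'$. If $c$ and $c'$ are in the same bag, then $c\preceq c'$. Otherwise there is a $\preceq$-chain from $c$ to $c'$ with exactly one configuration in each bag of the path between them.
2. Let $e$ be a pattern and let $h$ map its variables to nodes of $J_\infty$. If $\mathrm{in}_{e_i}(h(u_i))\to\mathrm{out}_{e_i}(h(v_i))$ for all $i$, then $\mathrm{in}_e(h(x))\to\mathrm{out}_e(h(y))$.

### 5.3 Finiteness and Hubs

We identify the states over different singleton bags in the obvious way. By induction there are at most $4^{|e|}$ $e$-states over a singleton. So for a query of size $O(k)$, each tree node carries $w=2^{O(k)}$ configurations.

The *label* of a tree node consists of its type set, its marks and its preorders. The label of an edge is the relation $\preceq$ between its two ends, in both directions.

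A *thread* is a sequence $c_0,c_1,\dots$ of configurations at consecutive nodes going down a tree, such that either $c_j\preceq c_{j+1}$ for all $j$, or $c_{j+1}\preceq c_j$ for all $j$. A step is *strict* if the opposite inequality fails. A labeling of $T_X$ is *tame* if no thread has infinitely many strict steps. Tameness is the only consequence of the finiteness of solutions that we use.

**Lemma 9.** One can decide whether $T_X$ has a tame labeling with a given root label. If it has one, then one can compute such a labeling with two further properties.

1. Each node $t$ has one of $2^{O(w^2)}$ *positions*. The position determines the label of $t$ and, for each $p$, the label of the edge to $tp$ and the position of $tp$.
2. Every thread has at most $N=2^{O(w^2)}$ strict steps.

The central step is that, in such a labeling, all reachability passes through boundedly many ancestors.

**Lemma 10 (Hubs).** For a labeling as in Lemma 9, one can compute a pointer system of width $2^{O(w^3)}$, with $\exp_2(O(w^3))$ views, that has the following properties.

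**(H1)** If $c\to c'$, with $c$ at $t$ and $c'$ at $t'$, then $c\to d\to c'$ for some configuration $d$ at a node $\pi_i(t)=\pi_j(t')$, where $i,j\ge0$. We call this node a *hub*.

**(H2)** For each $i\ge0$, the view of $t$ determines the relation $\to$, in both directions, between the configurations at $t$ and those at $\pi_i(t)$.

Hubs allow us to lift matches from the quotient. The loss of precision is bounded at each level of the query, however often a star is iterated.

**Lemma 11.** Let the query have size $s$ and put $R=s(s+2)$. Take a labeling of $\mathbb T$ whose restriction to each tree is as in Lemma 9, with the pointer systems of Lemma 10. Let $e$ be a subexpression of height $j$, atomic expressions having height $0$, and put $r=R-j(s+1)$. If $([n],[m])\in[\![e]\!]$ in $J_\infty/{\sim_R}$, then $\mathrm{in}_e(n')\to\mathrm{out}_e(m')$ for some $n'\sim_rn$ and $m'\sim_rm$.

### 5.4 The Covers for Regular Queries

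*Proof of Theorem 3(1) for $i=3$.* For $e\in\mathcal Q_3(k)$, put $\hat e=(x,y).\,e(u,v)$ with four distinct variables. This query selects all pairs if $e$ is true, and none otherwise.

The trees contain no constants and only predicates of $\mathbf S$. Their labelings therefore do not depend on which constants and which other predicates occur in $e$. Up to this information and the names of variables, there are $2^{O(k\log k)}$ queries.

For each such $e$, and each root label $\lambda$ of a tame labeling of $T_X$ for $\hat e$, apply Lemmas 9 and 10. Let $H_{e,\lambda}=T_X/{\sim_R}$, with $s$ and $R$ as in Lemma 11. By Lemma 4 this is a cover with $\exp_2(O(Rw^3))=\exp_3(O(k))$ nodes.

Let $H_X$ be the product of all these covers and of the quotient of $T_X$ by type sets. There are $2^{O(k\log k)}\cdot2^{O(w^2)}=\exp_2(O(k))$ factors. Hence $H_X$ has $\exp_3(O(k))$ nodes, and it is computable from $\mathbf S$ and $k$.

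Suppose that $e$ is false in a solution $J$. We may assume that $J_0$ has a node $n_0$, as otherwise the completion is empty. Pull the preorders and marks of Lemma 7 back along a homomorphism $J_\infty\to J$, applied to the nodes occurring in states. This gives a labeling of $\mathbb T$. It is tame on every tree, since a finite preorder has no infinite strict chain. By Lemma 7,
$$\mathrm{in}_{\hat e}(n_0)\not\preceq\mathrm{out}_{\hat e}(n_0).\tag{1}$$

In each tree, replace the labeling by the one chosen above for its root label. The patches that contain $\rho$ do not change, so we still have a labeling that satisfies (1).

If $e$ were true in $J_\infty/{\sim_R}$, Lemma 11 would give $\mathrm{in}_{\hat e}(n_0)\to\mathrm{out}_{\hat e}(n_0)$. By Lemma 8(1) this contradicts (1). So $e$ is false in $J_\infty/{\sim_R}$, which is a completion by covers $H_{e,\lambda}$. The completion by the covers $H_X$ maps homomorphically onto it, and so $e$ is false there too. ∎

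## 6 Lower Bounds

Let $\mathcal U$ be a solution and let $g:J_\infty\to\mathcal U$ be a homomorphism. We use queries that are not certain but become true as soon as $g$ merges two nodes of a large set.

**Proposition 12.** If $\mathcal U$ is universal for $\mathcal Q_1(k)$ or for $\mathcal Q_2(k)$, then $g$ is injective on the set of all tree nodes up to some depth $\Omega(k)$. In particular, if $J_\infty$ is infinite, no solution is universal for all CQs or for all NREs.

With star and inverse, a node must remember which words occur above it.

**Proposition 13.** For each branching pair and each $m\ge1$, there is a family of NREs of size $O(m)$, none of them certain, with the following property. If all of them are false in $\mathcal U$, then the image under $g$ of the tree of this pair has at least $2^{2^m}$ nodes.

With patterns under a star, a query can follow a counter through doubly exponentially many branchings.

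**Proposition 14.** For each branching pair and each $m\ge1$, there is a single regular query of size $O(m)$, not certain, with the following property. If it is false in $\mathcal U$, then the image under $g$ of the tree of this pair has at least $2^{2^{2^m}-1}$ nodes.

*Proof of Theorem 3(2).* The tree of a branching pair has $2^{\Omega(D)}$ nodes up to depth $D$, so Proposition 12 gives the case $i=1$.

For distinct frontier pairs $(n,p)$ and $(n',p')$, the NRE $(\langle n\rangle\cdot p\cdot\Box^*)\cdot(\langle n'\rangle\cdot p'\cdot\Box^*)^-$ is false in every completion. For $i=2,3$ the images of different trees are therefore disjoint. Now apply Propositions 13 and 14 with $m=\Omega(k)$. ∎

## 7 Related Work

Universal solutions come from [11], and they exist for weakly recursive shape schemas [6]. The graph $\Gamma$, the frontier and the result for forward NREs are from [7]. The combined approach to query answering [17] also materializes a finite graph, but it rewrites the query to remove spurious matches.

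The closest result on materialization is Rosati's finite chase [22], extended by Bárány, Gottlob, and Otto [2]. For inclusion dependencies it gives a finite model that agrees with the chase on all CQs of bounded size. Our upper bound for CQs is a simple instance of this approach. The equivalences of Section 5.1 follow the truncated terms of these works, the colored blocking of [13], and restricted homomorphism dualities [18]. Agreement with the chase is impossible for regular queries, as Section 2 shows.

Nested path queries over arbitrary models of ontologies are studied in [4]. Over finite models, [12] classifies finitely controllable classes of conjunctive path queries, [16] decides entailment of unions of one-way conjunctive path queries in $\mathcal{ALC}$, and [3] treats a fragment of propositional dynamic logic with loops. These works concern entailment or satisfiability for one input. Theorem 3 concerns one graph for a whole class of queries, built from components independent of the data, and the least size of that graph.

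Several other ideas are borrowed. Fragments generalize the product construction for intersection on trees [14]. That steps on a cycle can be undone in a finite structure is familiar from finite semigroup theory [1]. Passing from finite graphs to trees with bounded threads follows Bojańczyk [5]. Hubs are a form of 2-hop labels [9], and we count them by the argument used for weak coloring numbers in [15]. Comparing addresses by a conjunction of paths goes back at least to [8].

## 8 Conclusion and Future Work

For deterministic shape schemas, all regular queries of bounded size can be answered exactly on one finite solution whose size is linear in that of the core pre-solution. Under branching recursion, the cost in the query size is one exponential for CQs, two for NREs, and three for regular queries.

Two cases remain open. For unions of C2RPQs, our arguments give a doubly exponential lower bound and a triply exponential upper bound. For recursive schemas without branching, our upper bounds apply, but we have no matching lower bounds. It would also be interesting to allow shape constraints on incoming edges.

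## References

1. C. J. Ash. Inevitable graphs: a proof of the type II conjecture and some related decision procedures. *Int. J. Algebra Comput.*, 1991.
2. V. Bárány, G. Gottlob, M. Otto. Querying the guarded fragment. *LMCS*, 2014.
3. B. J. Bednarczyk, M. Swoboda. Towards finite satisfiability of PDL with loops. arXiv:2610.15632, 2026.
4. M. Bienvenu, D. Calvanese, M. Ortiz, M. Šimkus. Nested regular path queries in description logics. *KR*, 2014.
5. M. Bojańczyk. Two-way alternating automata and finite models. *ICALP*, 2002.
6. I. Boneva, J. Lozano, S. Staworko. Relational to RDF data exchange in presence of a shape expression schema. *AMW*, 2018.
7. I. Boneva, S. Staworko, J. Lozano. Consistency and certain answers in relational to RDF data exchange with shape constraints. arXiv:2003.13831, 2020.
8. D. Calvanese, G. De Giacomo, M. Lenzerini, M. Y. Vardi. Containment of conjunctive regular path queries with inverse. *KR*, 2000.
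9. E. Cohen, E. Halperin, H. Kaplan, U. Zwick. Reachability and distance queries via 2-hop labels. *SIAM J. Comput.*, 2003.
10. E. A. Emerson, C. S. Jutla. Tree automata, mu-calculus and determinacy. *FOCS*, 1991.
11. R. Fagin, P. G. Kolaitis, R. J. Miller, L. Popa. Data exchange: semantics and query answering. *Theor. Comput. Sci.*, 2005.
12. D. Figueira, S. Figueira, E. Pin Baque. Finite controllability for ontology-mediated query answering of CRPQ. *KR*, 2020.
13. T. Gogacz, Y. Ibáñez-García, F. Murlak. Finite query answering in expressive description logics with transitive roles. *KR*, 2018.
14. S. Göller, M. Lohrey, C. Lutz. PDL with intersection and converse: satisfiability and infinite-state model checking. *J. Symb. Log.*, 2009.
15. M. Grohe, S. Kreutzer, R. Rabinovich, S. Siebertz, K. Stavropoulos. Coloring and covering nowhere dense graphs. *SIAM J. Discrete Math.*, 2018.
16. V. Gutiérrez-Basulto, A. Gutowski, Y. Ibáñez-García, F. Murlak. Finite entailment of UCRPQs over ALC ontologies. *KR*, 2022.
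17. C. Lutz, D. Toman, F. Wolter. Conjunctive query answering in the description logic EL using a relational database system. *IJCAI*, 2009.
18. J. Nešetřil, P. Ossona de Mendez. Grad and classes with bounded expansion III. Restricted graph homomorphism dualities. *Eur. J. Comb.*, 2008.
19. J. Pérez, M. Arenas, C. Gutierrez. nSPARQL: a navigational language for RDF. *J. Web Semant.*, 2010.
20. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *LMCS*, 2007.
21. J. L. Reutter, M. Romero, M. Y. Vardi. Regular queries on graph databases. *Theory Comput. Syst.*, 2017.
22. R. Rosati. On the finite controllability of conjunctive query answering in databases under open-world assumption. *J. Comput. Syst. Sci.*, 2011.

## Appendix A. Omitted Proofs

### A.1 Proofs for Section 4 (Finite Universal Solutions)

**Proof of Lemma 2.** Suppose that a node of a solution has all types of $Y$, and let $p\in\mathit{Req}(Y)$. The node has a $p$-successor, and this successor has all types of $\Delta(Y,p)$. So the identity on $J_0$ extends down the trees to a homomorphism that preserves types.

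In particular, no type set in $J_\infty$ mixes $\mathit{Literal}$ with other types. In a completion, let the new nodes with type set $\{\mathit{Literal}\}$ be literal nulls, and the others non-literal nulls. The upper cardinality bounds hold in $J_0$, because it lies in a solution. The completion adds exactly one correctly typed edge wherever a required edge is missing. It is thus a solution.

Under the quotient map from $J_\infty$, every edge leaving the image of a node lifts to an edge leaving that node. By induction on the expression, every answer to a forward NRE lifts in the same way. A forward NRE true in the completion is therefore true in $J_\infty$, and hence certain. ∎

### A.2 Proofs for Section 5 (Upper Bounds)

**Proof of Lemma 4.** It suffices to treat one predicate $p$. The nodes $tp$ and $t'p$ have the same view and inherit pointers with the same indices. Their corresponding pointers are thus $\sim_{r-1}$-equivalent. The color of a node is determined by the $\sim_{s-1}$-classes of its pointers, so the colors agree too. Hence $tp\sim_rt'p$.

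There are at most $(W+1)^s$ colors. A $\sim_r$-class is specified by a view and a color for each of at most $(W+1)^r$ sequences of pointers. ∎

**Proof of Lemma 5.** We use induction on $|V|$, the empty case being trivial. Each step removes one variable and lowers the precision by one.

Discard the equations $u=\pi_0(u)$. If there is an equation $v=\pi_0(u)$ with $v\ne u$, replace $v$ by $u$ everywhere. The resulting equations hold at precision $r-1$. Apply induction and put $h'(v)=h'(u)$.

Otherwise, draw an arc from $u$ to $v$ for each equation $v=\pi_i(u)$. Suppose there is a cycle of length $l\le|V|$ through $u$. Following its pointers from $h(u)$ leads in $l$ steps to a proper ancestor that is $\sim_{r-l+1}$-equivalent to $h(u)$. This contradicts the coloring. So some variable $u$ has no incoming arc. If $u$ occurs in no equation, keep $h(u)$ and apply induction to the other variables.

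In the remaining case, among the equations $v=\pi_i(u)$ choose one, say $v_0=\pi_{i_0}(u)$, for which $z=\pi_{i_0}(h(u))$ is deepest. Write $h(u)=z\alpha$. Pointers are inherited from parents, so for each other equation $v=\pi_i(u)$ there is $j\ge0$ with $\pi_i(h(u))=\pi_j(z)$. Replace that equation by $v=\pi_j(v_0)$. It holds at precision $r-1$, since $z\sim_rh(v_0)$.

Delete $u$ and the chosen equation, apply induction, and put $h'(u)=h'(v_0)\alpha$. We have $h'(v_0)\sim_{r-|V|}z$ and $r-|V|\ge s$. Lemma 4 now gives $h'(u)\sim_{r-|V|}h(u)$ and $\pi_{i_0}(h'(u))=h'(v_0)$. For each replaced equation it gives $\pi_i(h'(u))=\pi_j(h'(v_0))=h'(v)$. ∎

**Proof of Proposition 6.** *Conjunctive queries.* Take $s=k$ and $R=2k+1$. Let $P(t)$ consist of the parent of $t$ in $T_X$, if there is one. Let the view record the type set and, below the root, the incoming predicate. The color is then the depth modulo $k+1$. A $\sim_R$-class is determined by the color and the last $R+1$ edges of the walk in $\Gamma$, or by the whole walk if it is shorter. So there are $2^{O(k)}$ classes.

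Take a match of a CQ in $J_\infty/{\sim_R}$, treating its constants as variables, and choose representatives. Each atom $p(u,v)$ that is not matched inside $J_0$ gives an equation $u=\pi_1(v)$ on bags, which holds at precision $2k$. Apply Lemma 5, leaving the nodes of $J_0$ in place. Roots of trees also stay in place, and the other nodes keep their incoming predicates. We obtain a match in $J_\infty$, so the CQ is certain.

*NREs.* Push inverses down to the atomic expressions. Given a subexpression $f$ and a unary symbol $A$, we define by Horn rules a fresh unary symbol $f[A]$, which holds at the nodes related by $f$ to a node of $A$.

- For an atomic expression or its inverse, the rule is immediate.
- $(f+f')[A]$ follows from $f[A]$, and also from $f'[A]$.
- $(f\cdot f')[A]$ follows from $f[f'[A]]$.
- $f^*[A]$ follows from $A$, and also from $f[f^*[A]]$.
- For a test on $f$, the symbol follows from the conjunction of $A$ and $f[\top]$.

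Starting from the goal $e[\top]$, this produces $O(k)$ symbols, and each rule involves one node or one edge. The NRE $e$ is false in a graph exactly when the graph has a *good assignment*: an assignment of sets of symbols to nodes that is closed under the rules and avoids the goal.

For each set $\lambda$ that occurs at the root in a good assignment of $T_X$, fix one such assignment. Choose a representative node for each pair of a type set and a symbol set that occurs in it. Let the $p$-edge from a pair lead to the pair of the $p$-child of its representative. The part reachable from $(X,\lambda)$ is a cover with $2^{O(k)}$ nodes. It has a good assignment with $\lambda$ at the root.

If $e$ is not certain, then $J_\infty$ has a good assignment. So does the completion by the covers that correspond to its root sets, and $e$ is false there.

Up to the names of constants and of predicates outside $\mathbf S$, there are $2^{O(k)}$ pairs $(e,\lambda)$. The assignments are computable, since it suffices to search the covers of the stated size. Let $H_X$ be the product of these covers and of the quotient by type sets. It has $\exp_2(O(k))$ nodes, and the completion by the covers $H_X$ maps onto each completion used above. ∎

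**Proof of Lemma 7.** We use induction on $e$. The atomic case is immediate. For a union or a star, a derivation enters the states of a subexpression $f$ only at some $\mathrm{in}_f$ and leaves them only at some $\mathrm{out}_f$. Apply induction to each such segment.

For a pattern, say that a map $h$ from $U$ to nodes *realizes* $(U,\sigma)$ if every atom $i$ with an end in $U$ satisfies $q_i\preceq_{e_i}q'_i$. Here $q_i$ is $\mathrm{in}_{e_i}(h(u_i))$ if $u_i\in U$, and $\sigma(i)$ otherwise. Likewise $q'_i$ is $\mathrm{out}_{e_i}(h(v_i))$ if $v_i\in U$, and $\sigma(i)$ otherwise.

Units are realized, moves preserve realizations, and joins combine them. So every marked fragment is realized, and every fragment above $\mathrm{in}_e(n)$ is realized with $h(x)=n$. Reaching $\mathrm{out}_e(m)$ therefore gives a realization on all variables with $h(x)=n$ and $h(y)=m$. By induction it is a match. ∎

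**Proof of Lemma 8.** (1) Take a shortest chain. No three consecutive members lie in one patch, by transitivity on patches. If the chain has at least two steps, its bags thus form a walk that never stalls or backtracks. In a tree, such a walk is a simple path.

(2) For each atom $i$, fix a chain $\gamma_i$ as in (1). Root $\mathbb T$ anew at the bag of $h(y)$. For a bag $t$, let $U_t$ be the set of variables other than $y$ that $h$ maps into the subtree of $t$.

If atom $i$ has exactly one end in $U_t$, then $\gamma_i$ visits $t$. Let $\sigma_t(i)$ be its state there. If both ends of $\gamma_i$ are in $t$, take the state at the end belonging to $U_t$. For $U_t\neq\emptyset$, put $\varphi_t=(U_t,\sigma_t)$.

For each child $t'$ of $t$ with $U_{t'}\ne\emptyset$, move $\varphi_{t'}$ to $t$ along the chains. Join the results with each other and with the units $\lfloor u,h(u)\rfloor$ for those $u\in U_t$ that have $h(u)\in t$. These joins are defined, because the two states compared for an atom either coincide or are the two ends of a chain within $t$. The result is $\varphi_t$.

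By induction toward the root, every $\varphi_t$ is marked, and $\mathrm{in}_e(h(x))\to\varphi_t$ whenever $x\in U_t$. At the root, the join with $\lfloor y,h(y)\rfloor$ is defined and contains all variables. Apply (R3). ∎

**Proof of Lemma 9.** We use two known facts.

- A nondeterministic Büchi word automaton with $n$ states can be converted into a deterministic parity automaton with $2^{O(n\log n)}$ states [20].
- Finite parity games are effectively solvable, and the winner has a positional strategy [10].

A Büchi automaton with $O(w)$ states can read the edge labels of a branch and guess a thread with infinitely many strict steps. Let $\mathcal A$ be a deterministic parity automaton for the complement.

Consider a game whose positions are pairs of a node label and a state of $\mathcal A$. There are $M=2^{O(w^2)}$ of them. For every required predicate, the first player chooses an edge label and a child label that satisfy the conditions on that patch. The second player chooses one of these predicates, and $\mathcal A$ reads its edge label. A player who cannot move loses. An infinite play is won by the first player if $\mathcal A$ accepts it.

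Reject the given root label if it violates the conditions on a single bag. Otherwise, the tame labelings with this root label are exactly the winning strategies of the first player. A positional winning strategy gives property 1.

Put $N=Mw$. On a thread with more than $N$ strict steps, two strict steps start at the same position and state. Repeating the segment between them yields a thread with infinitely many strict steps, which contradicts tameness. ∎

**Proof of Lemma 10.** Call configurations *equivalent* if each reaches the other. By Lemma 8(1), the nodes that carry members of one equivalence class form a connected set. Let $\beta(c)$ be the highest node of this set for the class of $c$. Define
$$B(t)=\{\beta(c)\mid c\text{ is a configuration at the parent of }t\},$$
and let $B$ be empty at the root. Then $|B(t)|\le w$. For $c$ at $t$ we have $\beta(c)\in B(t)\cup\{t\}$, and so $B(tp)\subseteq B(t)\cup\{t\}$. Consequently:

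$(\ast)$ If $z\in B(t)$, then $z\in B(t')$ for every $t'\ne z$ on the path from $z$ to $t$.

Let $P(t)$ consist of the nodes reachable from $t$ in $1,\dots,N+1$ steps along $B$, together with the root if $t$ is not the root. Then $P(tp)\subseteq P(t)\cup\{t\}$.

*Width.* Consider a segment of a branch with lowest node $t$, in which every node has at most $b$ of its $B$-pointers inside the segment. We claim that at most $\binom{j+b}{b}$ nodes of the segment are reachable from $t$ in at most $j$ steps.

This is clear if $j=0$ or if $t$ has no pointer into the segment. Otherwise let $z$ be its highest such pointer. By $(\ast)$, all nodes strictly below $z$ point to $z$. By induction, that part of the segment contributes at most $\binom{j+b-1}{b-1}$ nodes.

A reachable node at or above $z$ is reachable from $z$ in at most $j-1$ steps. Indeed, a path that jumps over $z$ does so at its second step or later, and by $(\ast)$ it lands in $B(z)$. This part contributes at most $\binom{j-1+b}{b}$ nodes, and the claim follows. Thus $W\le\binom{N+1+w}{w}=2^{O(w^3)}$.

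*Property (H1).* Take a chain $c=c_0\preceq\dots\preceq c_l=c'$. The nodes that carry the classes of $c_0,\dots,c_i$ form a connected set. Let $z_i$ be its highest node. Then $z_l=\beta(c_i)$ for some $i$, and so $c\to d\to c'$ for some $d$ at $z_l$. We show that $z_l\in P(t)\cup\{t\}$. The argument for $t'$ is symmetric, reading the chain backward.

We have $z_0\in B(t)\cup\{t\}$. If $z_{i+1}\ne z_i$, then $z_{i+1}=\beta(c_{i+1})$ is a proper ancestor of $z_i$. The configuration $c_{i+1}$ lies in the subtree of $z_i$ or at the parent of $z_i$. By connectedness its class meets this parent, so $z_{i+1}\in B(z_i)$.

It remains to show that $z_i$ changes at most $N$ times. At each distinct value of $z_i$, choose a configuration from the class that first attains it. These configurations go up a branch, each reaches the next, and they lie in different classes. Join them by the chains of Lemma 8(1). Each chain contains a strict step, and together they form a thread. So there are at most $N$ of them.

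*Views and property (H2).* The view of $t$ records:

- the position of $t$;
- the relation $B$ on the ordered set $P(t)\cup\{t\}$;
- for each configuration $c$ at $t$, the place of $\beta(c)$ in this set;
- the relations named in (H2).

There are $\exp_2(O(w^3))$ views. We check that the view of $t$ determines that of $tp$. The position gives the edge label and the next position. The recorded values of $\beta$ give $B(tp)$, and the recorded relation $B$ then gives $P(tp)$. If the edge label relates a configuration $c$ at $tp$ in both directions to some $c'$ at $t$, then $\beta(c)=\beta(c')$. Otherwise $\beta(c)=tp$. Finally, by Lemma 8(1), reachability between $tp$ and a proper ancestor is the composition of the edge label with a relation recorded at $t$. ∎

**Proof of Lemma 11.** First, (H1) holds in all of $\mathbb T$. By Lemma 8(1), a chain between nodes of one tree can be taken inside that tree, and every other chain meets $\rho$. Property (H2) extends to the pointer $\rho$ for nodes of the same tree. Indeed, chains between $t$ and $\rho$ pass through the root of the tree, which is the highest member of $P(t)\cup\{t\}$ inside the tree.

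For configurations, write $c\sim_rc'$ if their bags are $\sim_r$-equivalent and their states are the same. We need the following property.

**(T)** If $c\to c'$ and $c'\sim_{r'}\tilde c'$ with $r'>s$, then $\tilde c\to\tilde c'$ for some $\tilde c\sim_{r'-1}c$.

To prove it, take $c\to d\to c'$ with $d$ at a hub $z$. Let $\tilde z$ be the corresponding pointer of the bag of $\tilde c'$, and let $\tilde d$ be the configuration at $\tilde z$ with the state of $d$. Then $\tilde z\sim_{r'-1}z$, and $\tilde d\to\tilde c'$ by (H2). If $c$ is at $z\alpha$, let $\tilde c$ have the same state at $\tilde z\alpha$. Lemma 4 and (H2) give $\tilde c\sim_{r'-1}c$ and $\tilde c\to\tilde d$.

We now use induction on $e$. For atomic $e$, every pair in the quotient is the image of a pair in $J_\infty$, and (R1) applies. In the other cases $r\ge s$, and the induction hypothesis is available at precision $r'=r+s+1$. For a union, apply it together with (R2).

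*Star.* Zero iterations are covered by (R2). Otherwise, induction and (R2) give $\mathrm{in}_e(n_i)\to\mathrm{in}_e(m_i)$ for $i=1,\dots,l$, where $n_1\sim_{r'}n$, $m_i\sim_{r'}n_{i+1}$ and $m_l\sim_{r'}m$.

We claim that for each $i$ there is $n'\sim_{r'-1}n$ with $\mathrm{in}_e(n')\to\mathrm{in}_e(m_i)$. This is clear for $i=1$. Given the claim for $i$, property (T) yields $n''\sim_{r'-1}n'$ with
$$\mathrm{in}_e(n'')\to\mathrm{in}_e(n_{i+1})\to\mathrm{in}_e(m_{i+1}).$$
By transitivity $n''\sim_{r'-1}n$, so the loss does not accumulate. Take $i=l$ and apply (R2).

*Pattern.* Let $h$ choose representatives for a match in the quotient. For each atom $i$, induction gives $c_i\to c'_i$ with $c_i\sim_{r'}\mathrm{in}_{e_i}(h(u_i))$ and $c'_i\sim_{r'}\mathrm{out}_{e_i}(h(v_i))$. By (H1), $c_i\to d_i\to c'_i$ with $d_i$ at a hub $z_i$. Say that $z_i$ is pointer number $a_i$ of the bag of $c_i$, and pointer number $b_i$ of the bag of $c'_i$.

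Add a variable $\zeta_i$ with value $z_i$, together with the equations
$$\zeta_i=\pi_{a_i}(u_i),\qquad\zeta_i=\pi_{b_i}(v_i).$$
There are at most $s$ variables in all, and the equations hold on bags at precision $r'-1=r+s$. Lemma 5 gives an exact solution $h'$ that is $\sim_r$-equivalent to the old assignment. Variables mapped into $\rho$ keep their nodes.

Let $d'_i$ be the configuration at $h'(\zeta_i)$ with the state of $d_i$. By (H2),
$$\mathrm{in}_{e_i}(h'(u_i))\to d'_i\to\mathrm{out}_{e_i}(h'(v_i)).$$
Lemma 8(2) completes the proof. ∎

### A.3 Proofs for Section 6 (Lower Bounds)

Let $J^{(D)}$ be the completion that, in each tree, keeps the nodes of depth at most $D$ distinct and identifies deeper nodes with equal type sets. A directed path that ends in a tree node of depth at most $D$ is a path of $J_\infty$.

**Proof of Proposition 12.** Take distinct tree nodes of depth at most $D$, reached from their frontier nodes $n,n'$ by words $\alpha,\alpha'$. The NRE $(\langle n\rangle\cdot\alpha)\cdot(\langle n'\rangle\cdot\alpha')^-$ has size $O(D)$ and can also be written as a CQ of size $O(D)$. It is false in $J^{(D)}$, and it is true in $\mathcal U$ if $g$ merges the two nodes. ∎

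For the remaining proofs, fix a branching pair $(n,p)$. Let the word $p\alpha_0$ lead from $n$ to a node whose type set has two distinct closed walks of equal length. Concatenating three such walks at a time gives at least six distinct closed walks of equal length. We use them as *letters* $\mathtt0,\mathtt1,\mathtt c_0,\mathtt c_1,\mathtt a,\mathtt b$. The lengths of the letters and of $\alpha_0$ can be bounded in terms of $\mathbf S$. Put
$$\mathit{Start}=\langle n\rangle\cdot p\cdot\alpha_0,\quad \mathit{Bit}=\mathtt0+\mathtt1,\quad \mathit{Dat}=\mathtt c_0+\mathtt c_1,\quad \mathit{Sep}=\mathtt a+\mathtt b.$$
Distinct strings of letters, read after $\mathit{Start}$, lead to distinct nodes of $J_\infty$. We write $\bar\xi$ for the complement of a bit $\xi$.

**Proof of Proposition 13.** For a bit string $u=u_1\cdots u_m$, put
$$\mathit{Ne}_u=\bar u_1\mathit{Bit}^*+u_1(\bar u_2\mathit{Bit}^*+u_2(\cdots\bar u_m\mathit{Bit}^*\cdots)).$$
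This expression has size $O(m)$. It rejects $u$ and accepts every other bit string of length $m$. The languages
$$F_u=\mathtt a\,(\mathit{Ne}_u\,\mathtt a)^*\quad\text{and}\quad F'_u=(\mathit{Bit}+\mathtt a)^*\,\mathtt a\,u\,\mathtt a\,(\mathit{Bit}+\mathtt a)^*$$
are therefore disjoint. Let $E_u=(\mathit{Start}\cdot F_u)\cdot(\mathit{Start}\cdot F'_u)^-$. This NRE is false in a completion whose cover at $(n,p)$ records the state of a complete deterministic automaton for $\alpha_0F_u$. So it is not certain.

For each set $Z$ of bit strings of length $m$, write $\mathtt a$ and then the members of $Z$, each followed by $\mathtt a$. If $u\in Z'\setminus Z$, then the string for $Z$ is in $F_u$ and the string for $Z'$ is in $F'_u$. Merging their nodes would make $E_u$ true. So $g$ is injective on these $2^{2^m}$ nodes. ∎

**Proof of Proposition 14.** An *address* consists of $m$ bits, least significant first. Put $K=2^{2^m}-1$. For $0\le j\le K$, the string $\mathit{block}(j)$ lists the addresses $0,\dots,2^m-1$ in order, where address $i$ is followed by $\mathtt c_\eta$ if the $i$-th binary digit of $j$ is $\eta$. A *run of length $j$* is a string
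$$\mathtt a\ \mathit{block}(0)\ s_1\ \mathit{block}(1)\cdots s_j\ \mathit{block}(j),\qquad s_1,\dots,s_j\in\{\mathtt a,\mathtt b\}.$$
There are $2^K$ runs of length $K$.

The following pattern of size $O(m)$ compares two addresses bit by bit, using an expression $F$ of constant size:
$$\mathit{cmp}(F)=(x_1,y_m).\ \bigwedge_{i<m}\big(\mathit{Bit}(x_i,x_{i+1})\wedge\mathit{Bit}(y_i,y_{i+1})\big)\wedge\bigwedge_{i\le m}F(x_i,y_i).$$
Here $x_i$ is the node before the $i$-th bit of the first address, and $y_i$ is the node after the $i$-th bit of the second. With $\xi$ ranging over the two bits, put
$$\begin{aligned}
\mathit{Succ}&=\textstyle\sum_\xi\ \xi\,\mathit{Bit}^*\,\mathit{Dat}\,(\mathtt0^*\bar\xi+\mathtt0^*\mathtt1\,\mathit{Bit}^*\xi),\\
\mathit{Same}_\eta&=\textstyle\sum_\xi\ \xi\,\mathit{Bit}^*\,\mathtt c_\eta\,(\mathit{Bit}+\mathit{Dat})^*\,\mathit{Sep}\,(\mathit{Bit}+\mathit{Dat})^*\,\xi,\\
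\mathit{next}&=[\mathit{cmp}(\mathit{Succ})^-],\qquad \mathit{old}_\eta=[\mathit{cmp}(\mathit{Same}_\eta)^-].
\end{aligned}$$

All variables of these patterns lie on the path above $y_m$. Consider a tree node at the end of an address, on a string that begins with a separator and whose maximal groups of bits have length $m$.

- If the address is not the first of its block, then $\mathit{next}$ says that it equals the preceding address plus one, modulo $2^m$. Indeed, a bit flips exactly when all earlier bits of the new address are $\mathtt0$.
- In a block after the first, $\mathit{old}_\eta$ says that the same address is followed by $\mathtt c_\eta$ in the preceding block.

Now define
$$\begin{aligned}
\mathit{Cells}&=\mathtt0^m\,\mathit{Dat}\,\big((\mathit{Bit}^m\cap\mathit{Bit}^*\mathtt1\,\mathit{Bit}^*)\ \mathit{next}\ \mathit{Dat}\big)^*,\\
\mathit{Form}&=\mathit{Cells}\cap\big((\mathit{Bit}+\mathit{Dat})^*\,\mathtt1^m\,\mathit{Dat}\big),\\
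\mathit{Inc}&=(\mathit{Bit}^m\mathit{old}_1\mathtt c_0)^*\ \mathit{Bit}^m\mathit{old}_0\mathtt c_1\ (\mathit{Bit}^m\mathit{old}_0\mathtt c_0+\mathit{Bit}^m\mathit{old}_1\mathtt c_1)^*,\\
\mathit{Step}&=\mathit{Form}\cap\mathit{Inc},\qquad \mathit{More}=(\mathit{Sep}\cdot\mathit{Step})^*,\\
\mathit{First}&=\mathit{Start}\cdot\mathtt a\cdot\big(\mathit{Form}\cap(\mathit{Bit}+\mathtt c_0)^*\big),\\
Q_m&=\mathit{First}\cdot\mathit{More}\cdot\big((\mathtt a\cdot\mathit{Step}\cdot\mathit{More})\cap(\mathtt b\cdot\mathit{Step}\cdot\mathit{More})\big).
\end{aligned}$$
Written out in full, $Q_m$ has size $O(m)$.

*The query is not certain.* Choose $D$ large enough for $\mathit{Start}$ followed by $K+3$ separators and blocks, and evaluate in $J^{(D)}$. Consider the node after the initial $\mathtt a$, or after a run followed by a separator.

Each iteration of $\mathit{Cells}$ from this node reads $m+1$ letters and increases the address. The address cannot wrap around, because the new address must contain a $\mathtt1$. So $\mathit{Cells}$ stays within depth $D$, and $\mathit{Form}$ reads exactly the complete blocks. Paths between tree nodes at these depths are unique. Hence, after a run, $\mathit{Step}$ reads exactly the block whose value exceeds the preceding value by one. It reads nothing after $\mathit{block}(K)$, since $\mathit{Inc}$ requires an old digit $0$.

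By induction, $\mathit{First}\cdot(\mathit{Sep}\cdot\mathit{Step})^j$ leads exactly to the ends of the runs of length $j$ when $j\le K$, and nowhere when $j>K$. Different runs end in different nodes. So the last intersection in $Q_m$ cannot be satisfied, and $Q_m$ is false in $J^{(D)}$.

*The query separates the runs.* Suppose that $g$ merges the ends of two distinct runs of length $K$. Split them at the first separator where they differ. In $J_\infty$, their common prefix satisfies $\mathit{First}\cdot\mathit{More}$, and the two suffixes satisfy the two sides of the last intersection. Applying $g$ shows that $Q_m$ is true in $\mathcal U$.

If $Q_m$ is false in $\mathcal U$, the ends of the $2^K$ runs therefore have distinct images. ∎
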